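# Making Almost Every Equation Count in $n$-Way Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-way sensitivity analysis of a Bayesian network has to determine the $2^n$ coefficients of a multilinear function. Kjærulff and van der Gaag proposed to obtain them from lower-order analyses, repeated at several settings of the parameters, and estimated the number of settings by counting equations. These equations, however, are not independent. In this paper, we ask how many settings are really needed when each setting supplies all $m$-way analyses. At least $2^n/\sum_{i\le m}\binom ni$ are necessary. We prove that $1+o(1)$ times this number of random settings suffice, uniformly for $m\le n/2-n^{0.93}$. The gap $n^{0.93}$ cannot be reduced to $o(\sqrt n)$. Current results on interpolation at general points give such an estimate only for $m$ up to about $0.11n$.

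## 1 INTRODUCTION

The joint effect of $n$ parameters on an output of a Bayesian network is described by a quotient of two multilinear functions. An *$n$-way sensitivity analysis* determines the $2^n$ coefficients of each. The direct approach evaluates the network once per unknown coefficient and solves the resulting linear system (Castillo et al. 1997).

Kjærulff & van der Gaag (2000) showed that a propagation in a junction tree yields much more than one value: it yields the one-way analyses for all parameters at once. In their Section 6, following a suggestion of F. V. Jensen, they used this to assemble an $n$-way analysis from analyses of a lower order $m$. All $m$-way analyses are performed at one setting of the parameters, the setting is changed, and the process is repeated until $2^n$ equations have been collected. We call the work done at one setting a *round*.

Whether these equations determine the coefficients was not examined. The equations of one round have rank only
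$$B(n,m)=\sum_{i\le m}\binom ni ,$$
and there can be further dependences between rounds, even at random settings. If the rounds overlapped like random subsets of a set, then $2^n/B(n,m)$ of them would leave a constant fraction of the coefficients undetermined.

In this paper, we show that the dependences between rounds are asymptotically negligible. For the least number $s(n,m)$ of rounds that determine the function, we prove that
$$s(n,m)=(1+o(1))\,\frac{2^n}{B(n,m)}\qquad\text{uniformly for } 0\le m\le n/2-n^{0.93}.$$
If $m/n$ stays bounded away from $1/2$, the relative error is $O(n^{-1/3}\ln^{5/3}n)$. In geometric terms, general points of multiplicity $m+1$ on a product of $n$ projective lines impose asymptotically the expected number of conditions on multilinear forms.

Section 2 formalises the question and gives the lower bound, and Section 3 discusses the known upper bounds. In Section 4, we study what one round adds to a given system of equations. In Section 5, we study what is gained by letting one parameter take values other than 0 and 1. The main theorem is derived in Section 6, and Section 7 discusses its limits.

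## 2 THE BASIC COUNT

Let $x_1,\dots,x_n$ be parameters from distinct conditional distributions of a network, with the other entries of those distributions co-varied proportionally. The probability $f=p(e)(x_1,\dots,x_n)$ of evidence $e$ is then multilinear, that is, of degree at most one in each parameter. A posterior $p(a\,|\,e)$ is a quotient of two such functions, so it suffices to consider one.

The number of variables will change during our proofs, and we denote it in general by $\nu$. Let $P_\nu$ be the space of real multilinear polynomials in $\nu$ variables, and let $V_\nu$ be its dual. For $q\in\mathbb R^\nu$ and $T\subseteq[\nu]=\{1,\dots,\nu\}$, let $\partial_T(q)\in V_\nu$ be the functional that differentiates once with respect to each variable in $T$ and evaluates at $q$. For every $q$, these functionals form a basis of $V_\nu$. We put
$$W_a(q)=\operatorname{span}\{\partial_T(q):|T|\le a\}$$
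and call $a$ the *order*. This space has dimension $B(\nu,a)$, and it is zero for $a<0$.

A property holds for *generic* points if it holds outside the zero set of some non-zero polynomial in their coordinates. All generic points in an argument are taken to be jointly generic. Sums, intersections, images and preimages of our spaces can be computed over the field of rational functions in the coordinates. Their dimensions therefore have well-defined generic values, which do not change when points are renamed. The dimension of a sum of spaces $W_a(q)$ is the rank of a polynomial matrix, and so is largest at generic points.

We define $s(n,m)$ to be the least $s$ such that $W_m(q_1)+\dots+W_m(q_s)=V_n$ for some points, or equivalently for generic points. The following theorem justifies this definition.

**Theorem 1** *Suppose that $f$ is accessible only through rounds of $m$-way analyses. Then $s(n,m)$ rounds at generic settings in $(0,1)^n$ determine $f$. Fewer rounds do not suffice in the worst case, even if the settings are chosen adaptively. Moreover,*
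$$s(n,m)\ge 2^n/B(n,m).\tag{1}$$

*Proof:* The analysis of a set $T$ of parameters at the setting $q$ returns $f$ with the parameters outside $T$ fixed as in $q$. By Taylor's formula, this is equivalent to the values $\partial_Uf(q)$, $U\subseteq T$. A round thus supplies exactly the values on $f$ of the functionals in $W_m(q)$. This gives the first statement, and (1) follows by comparing dimensions.

Now consider $n$ binary root variables, with priors $x_1,\dots,x_n$, and one observed common child. The values of $f$ on $\{0,1\}^n$ are entries of the child's table, so the possible functions include an open subset of $P_n$. Run any method on a function $f$ in that subset. After fewer than $s(n,m)$ rounds, some $g\ne0$ is annihilated by all functionals used. For small $z$, the possible function $f+zg$ produces the same answers. □

Kjærulff & van der Gaag count $2n+1$ equations per round for $m=1$, and $2^m\binom nm$ in general. Theorem 1 shows that the resulting estimates are too low. For example, a 4-way analysis requires at least four rounds of one-way analyses rather than two. Likewise, the 2-way analyses at one setting determine only 16 of the 32 degrees of freedom of a 5-way analysis.

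## 3 CURRENT BOUNDS

Upper bounds on $s(n,m)$ can be extracted from algebraic geometry and from coding theory. We review the best ones known to us.

For $m=1$, the spaces $W_1(q)$ are the tangent spaces to the variety of rank-one tensors of format $2\times\dots\times2$. Catalisano et al. (2011) determined the dimensions of all their generic sums, and their theorem gives $s(n,1)=\lceil 2^n/(n+1)\rceil$. Laface & Moraga (2016) studied higher orders and settled the case of two points. They also exhibited dependences between generic rounds, for example between three rounds with $n=7$ and $m=2$.

For general $m$, Theorem 3.4 of Blomenhofer & Casarotti (2023), which builds on Ådlandsvik (1988) and Nenashev (2017), can be applied to the action of $GL_2\times\dots\times GL_2$ on $V_n$. It gives
$$s(n,m)\le 2^n/B(n,m)+B(n,m).$$
This matches (1) asymptotically when $B(n,m)=o(2^{n/2})$, which restricts $m/n$ to about $0.11$. Their argument shows that, once redundancy sets in, each further round has at least one more redundant equation than its predecessor. This says little when a round contains more equations than there are rounds.

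Beyond that range, bounds come from codes. A round at a vertex of $\{0,1\}^n$ gives the values of $f$ on a Hamming ball of radius $m$, so any covering code provides a sufficient set of settings. This loses a factor $O(n)$ with respect to (1) (Delsarte & Piret 1986). By induction with equation (9) below, adaptive covering codes can be used as well. For fixed $m/n<1/2$, the construction of Cooper & Ellis (2010) reduces the loss to a factor $O(\sqrt{\log\log n})$.

Our proof borrows three ideas. Specialising points so as to split an interpolation problem is the Horace method (see Alexander & Hirschowitz 1995). Playing a stationary intersection against a symmetry group is the idea of the argument of Blomenhofer & Casarotti; we need a version that tolerates errors proportional to the dimension. Comparing nested problems of different lengths, to force a quantity close to 0 or 1, is inspired by the work of Reeves & Pfister (2024) on Reed–Muller codes. The step that joins these ideas is Theorem 4.

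## 4 ANALYSIS OF ONE ROUND

In this section, we consider a space $S$ of functionals whose values are already known, and ask what a generic round adds to it. The first theorem is a form of the classical argument for generalised Wronskians.

**Theorem 2** *Let $S$ be a subspace of $V_\nu$. There is a family $H$ of subsets of $[\nu]$, closed under taking subsets, such that $|H|=\operatorname{codim}S$ and, for generic $q$ and all $a$,*
$$\dim(S+W_a(q))-\dim S=|\{T\in H:|T|\le a\}|.\tag{2}$$

*Proof:* Order the subsets of $[\nu]$ by size, breaking ties by $\sum_{j\in T}2^j$. Let $\mathbf f$ be a vector whose entries form a basis of the annihilator of $S$ in $P_\nu$. Let $H$ consist of the sets $T$ for which $\partial_T\mathbf f$ is not a combination of the earlier vectors $\partial_U\mathbf f$ with rational functions as coefficients. Then (2) holds for generic $q$, and taking $a=\nu$ gives $|H|=\operatorname{codim}S$.

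Suppose that $T\notin H$ and $j\notin T$. Differentiate the relation for $\partial_T\mathbf f$ with respect to $x_j$. Since $\partial_j^2\mathbf f=0$, this expresses $\partial_{T\cup\{j\}}\mathbf f$ through the vectors $\partial_U\mathbf f$ and, for $j\notin U$, $\partial_{U\cup\{j\}}\mathbf f$, where $U$ precedes $T$. All these index sets precede $T\cup\{j\}$. Hence $T\cup\{j\}\notin H$. □

It follows that a nearly complete system can be completed cheaply. The estimate used is the one familiar from the generalised Hamming weights of Reed–Muller codes (Wei 1991). We write $u_j=2^j/B(j,m)$.

**Corollary 1** *A subspace of $V_n$ of codimension at most $2^k$ can be extended to $V_n$ by adding at most $u_0+\dots+u_k$ spaces $W_m(q)$.*

*Proof:* We first show that, if the codimension is at least $2^j$, a generic round lowers it by at least $B(j,m)$. Let $H$ be as in Theorem 2. By the theorem of Kruskal (1963) and Katona (1968), a subset-closed family with more than $\binom ji$ sets of size $i$ has at least $\binom j{i'}$ sets of each size $i'\le i$. If this applies to $H$ for some $i>m$, the claim follows from (2). Otherwise, $H$ has at least $2^j-\sum_{i>m}\binom ji=B(j,m)$ sets of size at most $m$, and the claim follows again.

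As long as the codimension $c$ is positive, a generic round therefore lowers $\sum_{i=1}^c1/B(\lfloor\log_2i\rfloor,m)$ by at least one. Initially this sum is at most $u_0+\dots+u_k$. □

We now turn to the redundant part $S\cap W_a(q)$ of a round. Let $G_a(S,q)$ be its image in $W_a(q)/W_{a-1}(q)$, that is, the space of its terms of highest order. To compare subspaces, we use
$$\Delta(X,Y)=\dim X-\dim(X\cap Y)=\dim(X+Y)-\dim Y.$$
This quantity satisfies $\Delta(X,Z)\le\Delta(X,Y)+\Delta(Y,Z)$. It does not increase when both spaces are replaced by their images, or by their preimages, under a linear map.

The next theorem states that two unrelated systems, unless nearly complete, make different parts of a round redundant.

**Theorem 3** *Let $S=\sum_iW_{a_i}(q_i)$ and $\tilde S=\sum_iW_{a_i}(\tilde q_i)$, where the points $q_i$, $\tilde q_i$ and $q$ are generic in $\mathbb R^\nu$. Let $\phi=2^{-\nu}\operatorname{codim}S$ and $0\le a\le\nu$. Then,*
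$$\Delta\big(G_a(S,q),G_a(\tilde S,q)\big)\ge\frac{\binom\nu a}{B(\nu,a)}\Big(\phi-\frac{B(\nu,a)}{2^\nu}\Big)\dim(S\cap W_a(q)).\tag{3}$$

*Proof:* Let $H$ be the family for $S$ from Theorem 2, and let $\kappa_j$ be the fraction of the $j$-element sets that are not in $H$. As $H$ is closed under taking subsets, double counting shows that $\kappa_j$ is non-decreasing in $j$. By (2), $\dim(S\cap W_a(q))=\sum_{j\le a}\kappa_j\binom\nu j$. So $\dim G_a(S,q)=\kappa_a\binom\nu a$, and
$$\dim(S\cap W_a(q))\le\kappa_aB(\nu,a),\qquad \phi\,2^\nu=|H|\le B(\nu,a)+(1-\kappa_a)2^\nu.\tag{4}$$
We claim that
$$\dim\big(G_a(S,q)\cap G_a(\tilde S,q)\big)\le\kappa_a^2\binom\nu a.\tag{5}$$
The left-hand side of (3) is then at least $\kappa_a(1-\kappa_a)\binom\nu a$, and (3) follows from (4).

To prove (5), translate all points so that $q=0$. Identify $W_a(0)/W_{a-1}(0)$ with the coordinate space indexed by the $a$-element sets. Let $\Omega$ be the set of tuples $(q_i)$ for which $S$, $S+W_{a-1}(0)$ and $S+W_a(0)$ all have maximal dimension. On $\Omega$, the space $G_a(S,0)$ has constant dimension, and locally it has a basis depending rationally on the points. The dimension in (5) is therefore smallest at generic pairs in $\Omega\times\Omega$. It suffices to exhibit one pair for which the bound holds.

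The set $\Omega$ is preserved by permutations of the variables and by the scalings $x_j\mapsto z^{2^j}x_j$, $z\neq0$. Scaling a tuple transforms $G_a(S,0)$ by multiplying the coordinate $T$ by $z^{\sum_{j\in T}2^j}$. These exponents are distinct. As $z\to0$, the transformed space thus tends to a coordinate subspace, indexed by a family $\mathcal F$ of $\kappa_a\binom\nu a$ sets. Averaging over all permutations of the variables gives a permutation $\pi$ with $|\mathcal F\cap\pi\mathcal F|\le\kappa_a^2\binom\nu a$. For small $z$, the scaled tuple and its image under $\pi$ form the required pair. □

## 5 ANALYSIS OF ONE PARAMETER

Restricting a parameter to the values 0 and 1 splits our problem into two problems with one variable fewer. In this section, we show that if the smaller problems waste many equations, then rank is gained by also allowing the value $1/2$.

Fix $0\le m<n/2$ and put $\beta=1-2m/n$. Let $d$ be a positive odd integer and $L$ an integer with $d\le L\le\beta^2n/4$. Put $\gamma=\exp(-\beta^2d/2)$. For $n-L\le\nu\le n$ and $0\le a\le m$, we have
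$$B(\nu,a-1)\le(1-\beta)B(\nu,a),\tag{6}$$
$$2^{-\nu}B(\nu,a)\le2^{L-n}B(n,m)\le\exp(-\beta^2n/4)\le\gamma,\tag{7}$$
$$|\{T\subseteq[n]:|T|\le m,\ |T\cap[d]|>d/2\}|\le\gamma B(n,m).\tag{8}$$
For (6), note that $\nu-m\ge n/2$, so that $\binom\nu{j-1}/\binom\nu j=j/(\nu-j+1)\le1-\beta$ for $j\le m$. For (7), use the bound $B(n,m)\le2^n\exp(-\beta^2n/2)$ of Hoeffding (1963). Hoeffding also shows that, in $d$ draws without replacement, the fraction of marked items exceeds its mean by $\tau$ or more with probability at most $\exp(-2\tau^2d)$. Applying this with $\tau=\beta/2$, for each size $|T|\le m$ separately, gives (8).

Let $b$ be a positive multiple of $2^L$, and put $\eta=bB(n,m)/2^n$. For $0\le k\le L$, a *block at level $k$* consists of $b$ points of $\mathbb R^{n-k}$ with labels in $\{0,1\}^k$, every label being used equally often. A point whose label $c$ contains $|c|$ ones has order $m-|c|$. A block at level 0 is simply a set of $b$ rounds. At level $k$, the dimensions of the spaces of a block add up to
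$$b\,2^{-k}\sum_cB(n-k,m-|c|)=b\,2^{-k}B(n,m)=\eta\,2^{n-k}.$$

Let $\phi_k(t)$ be the codimension of the span of $t$ generic blocks at level $k$, divided by $2^{n-k}$. Let
$$D_k(t)=\phi_k(t-1)-\phi_k(t).$$
We have $0\le D_k(t)\le\eta$, and $\eta-D_k(t)$ measures the waste in the $t$-th block. A subspace adds no more to a larger span than to a smaller one, so $D_k(t)$ is non-increasing in $t$.

To relate consecutive levels, identify $V_{\nu+1}$ with $V_\nu\oplus V_\nu$, letting $(\lambda_0,\lambda_1)$ act on $f$ as $\lambda_0(f|_{x_{\nu+1}=0})+\lambda_1(f|_{x_{\nu+1}=1})$. For $T\subseteq[\nu]$, the functional $\partial_T(q,z)$ becomes $((1-z)\partial_T(q),z\partial_T(q))$, and $\partial_{T\cup\{\nu+1\}}(q,z)$ becomes $(-\partial_T(q),\partial_T(q))$. Hence,
$$W_a(q,0)=W_a(q)\oplus W_{a-1}(q),\qquad W_a(q,1)=W_{a-1}(q)\oplus W_a(q),\tag{9}$$
$$W_a(q,\tfrac12)=\{(\lambda_0,\lambda_1):\lambda_0,\lambda_1\in W_a(q),\ \lambda_0-\lambda_1\in W_{a-1}(q)\}.\tag{10}$$

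Now take $t$ generic blocks at level $k\ge1$, with points $q_i$ and labels $c_i$. For $v\in\{0,1\}^k$, put
$$S_v=\sum_iW_{m-\operatorname{dist}(v,c_i)}(q_i),$$
where dist is the Hamming distance. After relabelling, each $S_v$ is the span of $t$ generic blocks at level $k$. Write $S=S_{(0,\dots,0)}$ and $S'=S_{(0,\dots,0,1)}$. Remove the last bit from each label and append it to the point as a new coordinate. By (9), this produces $t$ blocks at level $k-1$ with span $S\oplus S'$. Generic blocks do at least as well, so
$$\phi_{k-1}(t)\le\phi_k(t).\tag{11}$$

The following theorem bounds the waste in terms of the gap in (11).

**Theorem 4** *Let $\beta,\gamma,\eta,d$ and $L$ be as above. For $d\le k\le L$ and $t\ge1$,*
$$\begin{aligned}\beta\,(\phi_k(t)-\gamma)(\eta-D_k(t))\le{}&2d\,\big(\phi_k(t+1)-\phi_{k-1}(t+1)\big)\\&+3d\,\big(D_k(t)-D_k(t+2)\big)+2t\eta\gamma.\end{aligned}\tag{12}$$

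*Proof:* The right-hand side is non-negative, so we may assume that $\phi_k(t)\ge\gamma$. Put $\nu=n-k$, and let $S_v$, $S$ and $S'$ be as above.

Let $a_1,\dots,a_b$ be the orders of a block at level $k-1$. The orders $a_i$ and $a_i-1$ together are then exactly those of two blocks at level $k$. Take further generic points $r_i,r_i'\in\mathbb R^\nu$, $i=1,\dots,b$, and form the external direct sums
$$E=\bigoplus_iW_{a_i}(r_i),\qquad E^-=\bigoplus_iW_{a_i-1}(r_i)\subseteq E.$$
Let $\sigma:E\to V_\nu$ add up the components. For a subspace $X\subseteq V_\nu$, let $K(X)=\sigma^{-1}(X)$, and let $G(X)$ be the image of $K(X)$ in $E/E^-$. Note that $\Delta(G(X),G(Y))\le\Delta(X,Y)$. We put
$$g=\Delta(G(S),G(S')).$$

*The gain from the value $1/2$.* To the $t$ blocks at level $k-1$ with span $S\oplus S'$, add the block with points $(r_i,\frac12)$ and orders $a_i$. By (10), the span of this block is the image under $\sigma\oplus\sigma$ of
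$$F=\{(\lambda_0,\lambda_1)\in E\oplus E:\lambda_0-\lambda_1\in E^-\},$$
a space of dimension $\dim E+\dim E^-$.

The pairs in $F$ that are sent into $S\oplus S'$ form the space $F\cap(K(S)\oplus K(S'))$. Taking the common class of $\lambda_0$ and $\lambda_1$ modulo $E^-$ maps this space onto $G(S)\cap G(S')$, with kernel $(K(S)\cap E^-)\oplus(K(S')\cap E^-)$. Its dimension is therefore
$$\dim K(S)+\dim(K(S')\cap E^-)-g.$$
It follows that the span of all $t+1$ blocks has dimension
$$\dim(S+\sigma E)+\dim(S'+\sigma E^-)+g\le2^{\nu+1}(1-\phi_{k-1}(t+1)).$$

Let $Z=\sum_iW_{a_i-1}(r_i')$. Renaming points gives $\dim(S'+\sigma E^-)=\dim(S+Z)$. Moreover,
$$\begin{aligned}\dim(S+\sigma E)+\dim(S+Z)&\ge\dim S+\dim(S+\sigma E+Z)\\&=2^\nu(2-\phi_k(t)-\phi_k(t+2)).\end{aligned}$$
Combining the last two displays, we get
$$2^{-\nu}g\le2\big(\phi_k(t+1)-\phi_{k-1}(t+1)\big)+D_k(t+1)-D_k(t+2).\tag{13}$$

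*From adjacent systems to unrelated systems.* Any ordered pair of adjacent vertices of $\{0,1\}^k$ is mapped to any other by a symmetry of the cube. Applying this symmetry to the labels merely permutes the generic points $q_i$. Hence $\Delta(G(S_v),G(S_{v'}))=g$ for all adjacent $v,v'$. Let $w$ be the vertex with ones in exactly the first $d$ positions. By the triangle inequality,
$$\Delta(G(S),G(S_w))\le dg.$$

Let $I$ be the set of points $q_i$ whose label has more than $d/2$ ones in the first $d$ positions. Obtain $R$ from $S$ by replacing the points in $I$ with new generic points. Obtain $\tilde R$ from $S_w$ by replacing the points outside $I$ with other new generic points. All orders are kept. Both $R$ and $\tilde R$ are then spans of $t$ generic blocks at level $k$, and they have no point in common.

By (8), the dimensions of the summands replaced in $S$ add up to
$$tb\,2^{-k}\,|\{T\subseteq[n]:|T|\le m,\ |T\cap[d]|>d/2\}|\le t\eta\gamma\,2^\nu.$$
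The same bound holds for $S_w$, by complementing the first $d$ bits of the labels and using that $d$ is odd. So $\Delta(R,S)$ and $\Delta(S_w,\tilde R)$ are at most $t\eta\gamma2^\nu$, and
$$\Delta(G(R),G(\tilde R))\le dg+2t\eta\gamma\,2^\nu.\tag{14}$$

*From the block to its individual points.* Define
$$y=2^{-\nu}\sum_i\dim(R\cap W_{a_i}(r_i)),\qquad y'=2^{-\nu}\sum_i\dim(R\cap W_{a_i-1}(r_i')),$$
and $\zeta=2^{-\nu}\dim K(R)-y$. These three numbers are the same for $\tilde R$, and $y'\le y$.

Build $R$ by adding the points of its last block one at a time. The space of a point of order $a$ meets the preceding span in dimension at most $\dim(R\cap W_a(r))$, where $r$ is a new generic point, because the preceding span is contained in $R$. These intersection dimensions add up to $2^\nu(\eta-D_k(t))$, and their upper bounds add up to $2^\nu(y+y')/2$. Hence,
$$y\ge\frac{y+y'}2\ge\eta-D_k(t).\tag{15}$$

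Next, consider the summation map from $E\oplus\bigoplus_iW_{a_i-1}(r_i')$ to $V_\nu/R$. Its kernel has dimension $2^\nu(2\eta-D_k(t+1)-D_k(t+2))$. The kernel contains $K(R)\oplus\bigoplus_i(R\cap W_{a_i-1}(r_i'))$, which has dimension $2^\nu(\zeta+y+y')$. With (15), this gives
$$\zeta\le2D_k(t)-D_k(t+1)-D_k(t+2)\le2\big(D_k(t)-D_k(t+2)\big).\tag{16}$$

For $X=R,\tilde R$, let $G^\circ(X)=\bigoplus_iG_{a_i}(X,r_i)$. This is the image in $E/E^-$ of the subspace $\bigoplus_i(X\cap W_{a_i}(r_i))$ of $K(X)$. It is therefore a subspace of $G(X)$ of codimension at most $2^\nu\zeta$. Apply Theorem 3 to each summand with $a_i\ge0$, using (6) and (7); the other summands are zero. Together with (14), we obtain
$$\beta(\phi_k(t)-\gamma)\,y\le2^{-\nu}\Delta(G^\circ(R),G^\circ(\tilde R))\le2^{-\nu}dg+2t\eta\gamma+\zeta.$$
Inserting (13), (15) and (16), and using $D_k(t+1)\le D_k(t)$ and $d+2\le3d$, yields (12). □

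The first term on the right of (12) telescopes in $k$, and the second telescopes in $t$. As a consequence, the undetermined fraction can be halved with hardly more equations than are necessary.

**Corollary 2** *Let $J,h_0,h$ be positive integers, let $d+J\le k\le L$, and let $t_0\ge0$ be an integer. Suppose that $\phi_k(t_0)\le\theta$, $4J\gamma\le\theta$, $(t_0+h_0+h)\eta\le2$, and*
$$h\eta-\frac\theta2>\frac{12d}\beta\Big(\frac hJ+\frac1{h_0}\Big).\tag{17}$$
*Then, $\phi_{k-J}(t_0+h_0+h)\le\theta/2$.*

*Proof:* Suppose not. By monotonicity in both arguments, we then have $\theta/2<\phi_j(t)\le\theta$ for $k-J\le j\le k$ and $t_0\le t\le t_0+h_0+h$. Sum (12) over the levels $k-J<j\le k$ and over $t_0+h_0<t\le t_0+h_0+h$.

On the left, $\phi_j(t)-\gamma\ge\theta/4$. For each $j$, the non-negative numbers $\eta-D_j(t)$ add up to at least $h\eta-\theta/2$.

On the right, the first terms add up to at most $2dh\theta$. For each $j$, the second terms add up to at most $6dD_j(t_0+h_0)$. This is at most $3d\theta/h_0$, since
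$$h_0D_j(t_0+h_0)\le\phi_j(t_0)-\phi_j(t_0+h_0)\le\theta/2.$$
The third terms add up to at most $4\gamma hJ\le dh\theta$. So,
$$\frac{\beta\theta J}4\Big(h\eta-\frac\theta2\Big)\le3d\theta\Big(h+\frac J{h_0}\Big),$$
which contradicts (17). □

## 6 THE NUMBER OF ROUNDS IN AN $n$-WAY ANALYSIS

We now apply Corollary 2 repeatedly, until the undetermined fraction is small enough for Corollary 1 to finish the work.

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $0\le m<n/2$, $\beta=1-2m/n$ and $0<\varepsilon\le1$, and suppose that $\varepsilon^3\beta^{13}n\ge C\ln^5n$. Then,*
$$\frac{2^n}{B(n,m)}\le s(n,m)\le(1+\varepsilon)\frac{2^n}{B(n,m)}.$$

*Proof:* The lower bound is (1). For the upper bound, put $\xi=\varepsilon/6$ and $M=\lceil2\beta^{-1}\ln(n/\xi)\rceil$. Let $d$ be the least odd integer with $d\ge3M/\beta^2$, and put
$$h_0=\Big\lceil\frac{12dM}{\beta\xi}\Big\rceil,\qquad J=\Big\lceil\frac{2h_0^2}\xi\Big\rceil,\qquad L=d+MJ.$$
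For large $C$, the hypothesis implies $\xi\ge1/n$. With absolute implied constants, we then have
$$M=O\Big(\frac{\ln n}\beta\Big),\quad d=O\Big(\frac{\ln n}{\beta^3}\Big),\quad h_0=O\Big(\frac{\ln^2n}{\beta^5\xi}\Big),\quad L=O\Big(\frac{\ln^5n}{\beta^{11}\xi^3}\Big).$$
So $L\le\beta^2n/4$ if $C$ is large enough, and Section 5 applies. Since $M\ge2\ln n$, we have $\gamma\le\exp(-3M/2)\le2^{-M}/n$. As $4J\le n$, it follows that $4J\gamma\le2^{-M}$.

Let $\eta_0=\xi/(Mh_0)$, and note that $\eta_0\ge1/L$. The possible values of $\eta$ are the positive multiples of $2^{L-n}B(n,m)$. By (7), this number is at most $\exp(-L)\le\eta_0$. We can thus choose $b$ so that $\eta_0/2\le\eta\le\eta_0$. Our choices give
$$\frac{12d}{\beta h_0}\le\frac\xi M,\qquad\frac{12d}{\beta J}\le\frac{\xi^2}{2Mh_0}\le\xi\eta.$$
Condition (17) therefore holds as soon as $(1-\xi)h\eta>\theta/2+\xi/M$. For the least such $h$,
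$$(h_0+h)\eta\le\frac{2\xi}M+\frac{\theta/2+\xi/M}{1-\xi}.\tag{18}$$

Starting from $\phi_L(0)=1$, apply Corollary 2 with $\theta=1,\frac12,\dots,2^{1-M}$ in turn. The $M$ bounds (18) add up to at most
$$2\xi+\frac{1+\xi}{1-\xi}\le1+5\xi\le2,$$
so the conditions of the corollary hold throughout. We end at level $d$, with a number $t$ of blocks such that $t\eta\le1+5\xi$ and $\phi_d(t)\le2^{-M}$. By (11), $\phi_0(t)\le2^{-M}$ as well. In other words, $tb=t\eta\,u_n\le(1+5\xi)u_n$ generic rounds span a subspace of codimension at most $2^{n-M}$.

It remains to complete this subspace. By Pascal's rule,
$$\frac{u_j}{u_{j+1}}=\frac12\Big(1+\frac{B(j,m-1)}{B(j,m)}\Big).$$
This ratio never exceeds 1, and by (6) it is at most $1-\beta/2$ for $n-M\le j<n$. By Corollary 1, the number of further rounds needed is at most
$$n\,u_{n-M}\le n\exp(-\beta M/2)\,u_n\le\xi u_n.$$
Hence $s(n,m)\le(1+6\xi)u_n$, as required. □

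**Corollary 3** *As $n\to\infty$, uniformly for $0\le m\le n/2-n^{0.93}$, we have $s(n,m)=(1+o(1))2^n/B(n,m)$. Moreover, uniformly in $s\ge1$, the equations from $s$ generic rounds have rank*
$$(1-o(1))\min\{2^n,\ sB(n,m)\}.$$

*Proof:* In this range $\beta^{13}n\ge n^{0.09}$, so Theorem 5 applies with $\varepsilon=n^{-0.02}$ for large $n$. The generic rank is a concave function of $s$ that vanishes at 0 and equals $2^n$ from $s(n,m)$ onwards. For $s\le s(n,m)$, it is therefore at least $2^ns/s(n,m)\ge sB(n,m)/(1+\varepsilon)$. □

The blocks and the values $0$, $1$ and $1/2$ are needed only in the proof. Under the hypothesis of Theorem 5, the analysis itself proceeds as follows:

1. Draw $\lfloor(1+\varepsilon)2^n/B(n,m)\rfloor$ settings independently from any density on $(0,1)^n$.

2. At each setting $q$, perform the $m$-way analyses and record the values $\partial_Tf(q)$ for $|T|\le m$.

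3. Solve the resulting linear system for the coefficients of $f$.

With probability one, the solution is unique. By Theorem 1, no other choice of settings saves more than a factor $1+\varepsilon$.

Our last theorem shows that some distance between $m$ and $n/2$ is required.

**Theorem 6** *If $m<\lfloor n/2\rfloor$, then $s(n,m)\ge4$. If in addition $n/2-m=o(\sqrt n)$, then $s(n,m)\ge(2-o(1))2^n/B(n,m)$.*

*Proof:* Let three settings be given, and choose $\lfloor n/2\rfloor$ disjoint pairs of variables. The multilinear polynomials in one pair form a space of dimension four, so a non-zero one vanishes at all three settings. The product of these polynomials, one for each pair, is non-zero and multilinear. All its derivatives of order at most $m$ vanish at the three settings, which proves the first statement. The second follows because $2^n/B(n,m)\to2$ by the central limit theorem. □

## 7 CONCLUDING REMARKS

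We have shown that the equation count of Kjærulff & van der Gaag becomes asymptotically correct once the dependences within a round are removed. This holds for all $m\le n/2-n^{0.93}$, including the range in which a round contains exponentially more equations than there are rounds.

The result concerns the number of rounds. For $m=1$, a round costs one full propagation. For larger $m$, it can be carried out by propagating tables of coefficients, in the manner of Coupé et al. (2000), while discarding all terms of degree above $m$ in $x-q$. Each table entry then holds $B(n,m)$ coefficients instead of $2^n$, and by Theorem 5 this saving in space leaves the total number of coefficients per entry, over all rounds, asymptotically unchanged. We have not addressed the cost or the numerical conditioning of the final linear system, and our constants are too large to say anything about small $n$. The lower bound does not apply to methods that exploit the internal structure of the network.

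Two questions remain open. Corollary 3 and Theorem 6 leave undecided where, between $\sqrt n$ and $n^{0.93}$, the distance from $m$ to $n/2$ becomes large enough for the count to hold. We also do not know whether, for fixed $m/n<1/2$, the difference between $s(n,m)$ and $2^n/B(n,m)$ stays bounded.
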